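# A Short Convergence Proof for Actor-Critic Learning in Non-Stationary Linear-Quadratic Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the finite-sample theorem of Zaman, Zhang, Miehling and Başar on learning the equilibrium of a non-stationary linear-quadratic mean-field game. One quantity, the trace of a difference of value matrices, controls stability, the controller error and the cost error. Chebyshev's inequality handles the unmixed samples. As printed, the theorem needs three repairs, to the critic and to two iteration counts, and a scalar example shows that each is needed. With these repairs we obtain all of its conclusions under the same assumptions on the game, with the same tolerances, confidence level and order of sample budget. The finite-population Nash bound follows from the same quantity.

## I. Introduction

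Mean-field games (MFGs) [1], [2] replace a large population of interacting agents by one agent who responds to the population average. In a linear-quadratic MFG (LQ-MFG), this response solves a tracking problem. Zaman, Zhang, Miehling and Başar [3] observed that, under a contraction assumption, the equilibrium average obeys a linear recursion. They used this to design an actor-critic algorithm. Their main result [3, Theorem 1] says that its output is within $O(\epsilon)$ of the mean-field equilibrium (MFE) with probability at least $1-\epsilon^5$.

Their proof has several layers. For the critic it adapts the primal-dual analysis of [4], using a duality-gap bound for Markovian data and the Hanson–Wright inequality. For the actor it imports results from [4] and [5]. A separate perturbation calculation then bounds the cost.

**Contribution.** We prove the theorem without quoting any of these results. There are three simplifications. **(1)** We measure progress by the trace $V$ of the gap between the current and optimal value matrices. One matrix identity shows that the actor contracts $V$ and that $V$ bounds both output errors, so the perturbation calculation disappears. **(2)** The iterates stay in one compact sublevel set of $V$, which makes all constants uniform. **(3)** The critic solves one linear system whose coefficients are time averages, and a second-moment bound on these averages suffices.

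Our statement differs from the printed one in three places. The critic is not written out in [3], and the critic of [4] can fail here because the mean-field state is never excited. We therefore specify a temporal-difference critic that uses the same observations. The inner iteration count must use the initial value of $V$ in place of the initial cost gap. The outer count must be larger by one. Remark 1 gives the counterexamples and Remark 2 compares the sample budgets. The sampling model, the actor and the mean-field update are unchanged.

**Related Work.** The model, the outer algorithm, Proposition 1 and the perturbed contraction argument in Theorem 1 are from [3]. The sequel [6] treats several populations with a different, zero-order algorithm.

Our actor analysis adapts known arguments for the linear-quadratic regulator (LQR). The comparison identity and gradient domination are from Fazel et al. [7]. Compact sublevel sets and monotone value matrices are used by Bu et al. [8]. Comparing an inexact step with the exact one follows [4]; see also [9], [10].

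Our critic is a version of least-squares temporal-difference learning [11]. Krauth et al. [12] obtain explicit high-probability bounds for that method under nondegenerate noise, using small-ball and self-normalized martingale estimates. We need neither tool, but do not track the dependence on dimension. Reusing a transition with a substituted target is the relabeling idea of goal-conditioned learning [13].

Section II recalls the game and Section III specifies the algorithm. Section IV contains the convergence proof and the Nash bound, and Section V concludes.

## II. Linear-Quadratic Mean-Field Games

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $M[y]=y^\top My$. Each of $N$ agents has a state in $\mathbb R^m$ and a control in $\mathbb R^p$, with
$$Z_{t+1}=AZ_t+BU_t+W_t. \tag{1}$$
The initial states $Z_0\sim\mathcal N(\nu_0,\Sigma_0)$ and noises $W_t\sim\mathcal N(0,\Sigma_w)$ are all independent. An agent pays
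$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c_t,\qquad c_t=C_Z[Z_t-\bar Z_t]+C_U[U_t]. \tag{2}$$
In the finite game, $\bar Z_t$ is the average state of the other agents, and agent $n$'s cost is denoted $J_n^N$. In the MFG, $\bar Z$ is a bounded deterministic sequence. We assume that $C_Z\succeq0$, $C_U\succ0$, $(A,B)$ is controllable and $(A,C_Z^{1/2})$ is observable. The matrix $\Sigma_w$ may be singular.

Let $P\succ0$ solve the Riccati equation $P=C_Z+A^\top PH_P^\top$, where
$$G_P=-(C_U+B^\top PB)^{-1}B^\top,\qquad H_P^\top=A+BG_PPA.$$
An average cost does not determine transient behavior. As in [3], [14], the best response to $\bar Z$ means the tracking controller
$$U_t=G_PPAZ_t-G_P\sum_{k\ge0}H_P^kC_Z\bar Z_{t+k+1}. \tag{3}$$

**Definition 1.** An MFE is a bounded sequence $\bar Z$, together with its controller (3), such that $\mathbb EZ_t=\bar Z_t$ for all $t$.

**Assumption 1** ([3]). $\displaystyle T_P:=\|H_P\|+\frac{\|BG_P\|\,\|C_Z\|}{(1-\|H_P\|)^2}<1.$

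This assumption is in force from now on. Put
$$\mathbb F=\Big\{F\in\mathbb R^{m\times m}:\|F\|\le\frac{1+T_P}2\Big\},\qquad D_0=\frac{\|G_P\|\,\|C_Z\|}{(1-\|H_P\|)^2}.$$
If $\bar Z_{t+1}=F\bar Z_t$ with $F\in\mathbb F$, then (3) reads $U_t=-K_FX_t$, where $X_t=(Z_t,\bar Z_t)$ and
$$K_F=[K_{F,1},K_{F,2}]=\Big[-G_PPA,\ \ G_P\sum_{k\ge0}H_P^kC_ZF^{k+1}\Big].$$
Define $\mathcal T(F)=A-B(K_{F,1}+K_{F,2})=H_P^\top-BK_{F,2}$.

**Proposition 1.** *For $F,F'\in\mathbb F$,*
$$\|\mathcal T(F)\|\le T_P,\qquad \|\mathcal T(F)-\mathcal T(F')\|\le T_P\|F-F'\|,\qquad \|K_F-K_{F'}\|\le D_0\|F-F'\|.$$
*Hence $\mathcal T$ has a unique fixed point $F^*\in\mathbb F$. The unique MFE is $\bar Z_t=(F^*)^t\nu_0$, with gain $K^*=K_{F^*}$.*

*Proof.* Let $h=\|H_P\|$. We have $\|F^{k+1}-F'^{\,k+1}\|\le(k+1)\|F-F'\|$ and $\sum_k(k+1)h^k=(1-h)^{-2}$. So $K_F$ and $\mathcal T$ have Lipschitz constants $D_0$ and $T_P-h$. Since $\|\mathcal T(0)\|=h$, the first bound follows, and Banach's theorem gives $F^*$.

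By (1) and (3), the equilibria are the bounded solutions of
$$\bar Z_0=\nu_0,\qquad \bar Z_{t+1}=H_P^\top\bar Z_t-BG_P\sum_{k\ge0}H_P^kC_Z\bar Z_{t+k+1}.$$
One solution is $(F^*)^t\nu_0$. The supremum distance $d$ between two solutions satisfies $d\le T_Pd$, so $d=0$. ∎

## III. The Actor-Critic Algorithm

Fix $F\in\mathbb F$ and a gain $K=[K_1,K_2]$. The learner plays $U_t=-KX_t+\zeta_t$, with independent exploration noise $\zeta_t\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. Then $X_{t+1}=\bar AX_t+\bar BU_t+(W_t,0)$ and $c_t=C_X[X_t]+C_U[U_t]$, where
$$\bar A=\begin{bmatrix}A&0\\0&F\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix},\qquad C_X=\begin{bmatrix}C_Z&-C_Z\\-C_Z&C_Z\end{bmatrix}.$$
Write $J(K,F)$ for the resulting cost (2).

We call $K$ *stabilizing* if $L_K=\bar A-\bar BK$ has spectral radius less than one. This holds exactly when $A-BK_1$ is stable, so it does not depend on $F\in\mathbb F$. For such $K$, the value matrix $P_K\succeq0$ and the action-value matrix $\Theta$ are defined by
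$$P_K=C_X+K^\top C_UK+L_K^\top P_KL_K, \tag{4}$$
$$\Theta=\bar C+[\bar A,\bar B]^\top P_K[\bar A,\bar B],\qquad \bar C=\operatorname{diag}(C_X,C_U).$$
Their dependence on $F$ is suppressed. The lower blocks of $\Theta$ are $\Theta_{UX}=\bar B^\top P_K\bar A$ and $\Theta_{UU}=C_U+\bar B^\top P_K\bar B$.

The natural gradient is $E_K=\Theta_{UU}K-\Theta_{UX}$. Given an estimate $\hat\Theta$ and a step size $\gamma$, the *actor* of [3], [4] returns
$$\hat K=K-\gamma(\hat\Theta_{UU}K-\hat\Theta_{UX}). \tag{5}$$

The *critic* observes $(X_t,U_t,c_t)$ for $0\le t<T$ along one trajectory, started from an arbitrary $X_0$. It knows $F$, and (1) does not involve $\bar Z_t$. It can therefore attach any mean-field value to an observed transition. It draws independent labels $\xi_t\sim\mathcal N(0,I_m)$, which are never applied to the system, and forms
$$e_t=(Z_t-\bar Z_t,U_t),\qquad y_t=(Z_t,\xi_t,U_t),\qquad y_t'=\begin{bmatrix}I\\-K\end{bmatrix}\begin{bmatrix}Z_{t+1}\\F\xi_t\end{bmatrix}.$$
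Its unknowns are symmetric matrices $\hat C,\hat\Theta$ and a scalar $\hat J$. The temporal-difference error is
$$d_t=\hat C[(Z_t-\xi_t,U_t)]-\hat J+\hat\Theta[y_t']-\hat\Theta[y_t].$$
With $\langle\cdot\rangle$ denoting the average over $0\le t\le T-2$, the critic solves
$$\big\langle(\hat C[e_t]-c_t)\,e_te_t^\top\big\rangle=0,\qquad \langle d_t\rangle=0,\qquad \big\langle d_t\,y_ty_t^\top\big\rangle=0. \tag{6}$$
Counting symmetric entries once, this is a square linear system. If it is singular, the critic returns $\hat\Theta=0$. The critic needs no model parameters and does not estimate $A$ or $B$.

**Algorithm 1.** Start from $F^{(1)}\in\mathbb F$ and a stabilizing $K^{(1,1)}$. For $r=1,\dots,R$:

1. For $s=1,\dots,S_r-1$, run $(K^{(s,r)},F^{(r)})$ for $T_{s,r}$ steps, solve (6), and obtain $K^{(s+1,r)}$ from (5).
2. Put $K^{(r)}=K^{(S_r,r)}$ and $K^{(1,r+1)}=K^{(r)}$.
3. Obtain $F^{(r+1)}=A-B(K^{(r)}_1+K^{(r)}_2)$ from the population simulator (the state aggregator of [3]).

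Output $(K^{(R)},F^{(R)})$.

The integer $S_r$ may be chosen at the start of round $r$, and $T_{s,r}$ at the start of its trajectory. Each initial state may depend on the past, so no resets are needed.

## IV. Analysis

### A. Non-asymptotic convergence

For $F\in\mathbb F$ and stabilizing $K$, define
$$V(K,F)=\operatorname{tr}(P_K-P_{K_F}).$$
Here $K_F$ is stabilizing because $A-BK_{F,1}=H_P^\top$. Let $\mathcal C_v$ be the set of such pairs with $V(K,F)\le v$. Put $\kappa_3=\|C_U^{-1}\|$ and $\Psi=\Sigma_w+\sigma^2BB^\top$.

The pairs $(K,F)$ for which $L_K$ is stable form an open set $\Omega$. On $\Omega$, equation (4) is a nonsingular linear system, so $P_K$ is smooth in $(K,F)$.

If $K$ is stabilizing and $K'=K+\Delta$, expanding the squares and using (4) gives
$$C_X+K'^\top C_UK'+L_{K'}^\top P_KL_{K'}=P_K+M,\qquad M=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top\Theta_{UU}\Delta. \tag{7}$$
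If $K'$ is also stabilizing, subtracting (7) from (4) for $K'$ and iterating gives
$$P_{K'}-P_K=\sum_{t\ge0}(L_{K'}^\top)^tML_{K'}^t. \tag{8}$$

**Lemma 1.** *Let $F\in\mathbb F$.*

*(a) If some $Y\succeq0$ satisfies $Y\succeq C_X+K^\top C_UK+L_K^\top YL_K$, then $K$ is stabilizing.*

*(b) For stabilizing $K$, we have $P_K\succeq P_{K_F}$ and*
$$\|K-K_F\|^2\le\kappa_3V(K,F),\qquad 0\le J(K,F)-J(K^*,F^*)\le\|\Psi\|\,V(K,F).$$

*(c) Every $\mathcal C_v$ is compact.*

*Proof.* (a) Suppose $(A-BK_1)z=\lambda z$ with $|\lambda|\ge1$, and put $x=(z,0)$. Then $L_Kx=\lambda x$, so
$$0\ge(1-|\lambda|^2)x^*Yx\ge z^*C_Zz+(K_1z)^*C_U(K_1z).$$
Thus $C_Zz=0$, $K_1z=0$ and $Az=\lambda z$. Observability forces $z=0$.

(b) We first check that $E_{K_F}=0$. Since $C_UK_{F,1}=B^\top PH_P^\top$, the upper-left block of (4) for $K_F$ is solved by $P^{11}=P$. The upper-right block then reduces to $P^{12}=-C_Z+H_PP^{12}F$. Hence $P^{12}=-\sum_kH_P^kC_ZF^k$, and
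$$\Theta_{UU}^{-1}\Theta_{UX}=-G_P[PA,\ P^{12}F]=K_F,$$
as required. Now apply (8) from $K_F$ to $K$ and keep the first term:
$$P_K-P_{K_F}\succeq(K-K_F)^\top C_U(K-K_F).$$
Taking traces gives the bound on the gain.

The state $X_t$ has mean tending to zero and covariance tending to $\sum_kL_K^k\operatorname{diag}(\Psi,0)(L_K^\top)^k$. Therefore
$$J(K,F)=\operatorname{tr}(P_K^{11}\Psi)+\sigma^2\operatorname{tr}C_U. \tag{9}$$
So $J(K,F)-J(K^*,F^*)=\operatorname{tr}((P_K^{11}-P)\Psi)$. The matrix $P_K^{11}-P$ is a diagonal block of $P_K-P_{K_F}\succeq0$, so it is positive semidefinite with trace at most $V(K,F)$.

(c) The matrix $P_{K_F}$ is continuous on the compact set $\mathbb F$. Hence $P_K$ is bounded on $\mathcal C_v$, and so is $K$, because $K^\top C_UK\preceq P_K$. Along any sequence in $\mathcal C_v$, a subsequence of $(K,F,P_K)$ converges. The limit satisfies (4), so its gain is stabilizing by (a). Continuity gives $V\le v$ at the limit. ∎

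We now fix the set that will contain the iterates. Put $\bar\epsilon=(1-T_P)^2/(8\kappa_3\|B\|^2)$. Let $\mathcal K$ consist of $K^{(1,1)}$ and all gains that occur in $\mathcal C_{\bar\epsilon}$. This is a compact set of stabilizing gains, so there is $v\ge\bar\epsilon$ with
$$\mathcal K\times\mathbb F\subset\mathcal C_v. \tag{10}$$
Fix any step size $0<\gamma\le1/\max_{\mathcal C_v}\|\Theta_{UU}\|$. A *constant* may depend only on the model, $\sigma$, $\gamma$ and $K^{(1,1)}$. The symbol $\kappa$ denotes a constant that may change from line to line.

The matrix $Y=\sum_t(L_K^\top)^tL_K^t$ is continuous on $\Omega$. On $\mathcal C_v$ we therefore have $I\preceq Y\preceq\kappa I$ and $L_K^\top YL_K=Y-I\preceq(1-1/\kappa)Y$. So for a constant $\rho\in(0,1)$,
$$\|L_K^t\|\le\kappa\rho^t\quad\text{on }\mathcal C_v. \tag{11}$$

The next two propositions treat one critic step and one actor step.

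**Proposition 2.** *For $(K,F)\in\mathcal C_v$, any fixed $X_0$, $T\ge2$ and $0<\delta\le1$,*
$$\mathbb P\big(\|\hat\Theta-\Theta\|>\delta\big)\le\frac{\kappa(1+\|X_0\|)^8}{T\delta^2}.$$

*Proof.* Let $\omega_t=(\zeta_t,W_t,\xi_t)$. Each coefficient of (6), including those on the right-hand side, is the time average of a polynomial in $(X_t,\omega_t)$ of degree at most four. These polynomials depend continuously on $(K,F)$.

*The stationary system.* Replace each average by its expectation under the stationary law. Under this law $\bar Z_t=0$, and $Z_t$ is a nondegenerate Gaussian because $\sigma>0$ and $(A-BK_1,B)$ is controllable. Hence $e_t$ and $y_t$ are nondegenerate Gaussians too. With $\Gamma=\left[\begin{smallmatrix}I\\-K\end{smallmatrix}\right][\bar A,\bar B]$, the difference $w_t=y_t'-\Gamma y_t$ is a linear function of $W_t$. Thus
$$\mathbb E(d_t\mid y_t)=\hat C[(Z_t-\xi_t,U_t)]+(\Gamma^\top\hat\Theta\Gamma-\hat\Theta)[y_t]+\mathbb E\,\hat\Theta[w_t]-\hat J.$$
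Each of the polynomials $\hat C[e_t]-c_t$ and $\mathbb E(d_t\mid y_t)$ lies in the span of the functions against which (6) tests it. A solution therefore makes each orthogonal to itself, and hence identically zero. The stationary system is thus equivalent to
$$\hat C=\operatorname{diag}(C_Z,C_U),\qquad \hat\Theta=\bar C+\Gamma^\top\hat\Theta\Gamma,\qquad \hat J=\mathbb E\,\hat\Theta[w_t].$$
By (4), $\Theta$ solves the middle equation. It is the only solution, since $\Gamma$ has the same nonzero eigenvalues as $L_K$.

The stationary system is square and uniquely solvable, so its matrix is invertible. By continuity, its inverse and its solution are bounded on $\mathcal C_v$. Consequently there is a constant $\alpha>0$ such that $\|\hat\Theta-\Theta\|\le\delta$ whenever every coefficient of (6) is within $\alpha\delta$ of its stationary value.

*The time averages.* Let $f_t=f(X_t,\omega_t)$ be one of the polynomials minus its stationary mean. By (11), $\mathbb E\|X_t\|^8\le\kappa(1+\|X_0\|)^8$. Drive a stationary copy $\tilde X$ with the same noise, so that $X_t-\tilde X_t=L_K^t(X_0-\tilde X_0)$. Since $f$ has degree at most four,
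$$|f(X_t,\omega_t)-f(\tilde X_t,\omega_t)|\le\kappa\rho^t\|X_0-\tilde X_0\|\big(1+\|X_t\|+\|\tilde X_t\|+\|\omega_t\|\big)^3.$$
Taking expectations gives $|\mathbb Ef_t|\le\kappa\rho^t(1+\|X_0\|)^4$. For $u>t$, apply this bound conditionally from time $t+1$:
$$|\mathbb Ef_tf_u|\le\kappa\rho^{u-t-1}\,\mathbb E\big(|f_t|(1+\|X_{t+1}\|)^4\big)\le\kappa\rho^{u-t}(1+\|X_0\|)^8.$$
The final bound also holds for $u=t$. Summing over $t$ and $u$ gives $\mathbb E\langle f_t\rangle^2\le\kappa(1+\|X_0\|)^8/T$. Now apply Chebyshev's inequality to each of the finitely many coefficients. ∎

**Proposition 3.** *There are constants $a\in(0,1)$ and $b\in(0,1/v]$ with the following property. If $(K,F)\in\mathcal C_v$, $0<\eta\le v$ and $\|\hat\Theta-\Theta\|\le b\eta$, then the gain $\hat K$ in (5) is stabilizing and*
$$V(\hat K,F)\le(1-a)V(K,F)+a\eta/2.$$
*In particular, $(\hat K,F)\in\mathcal C_v$.*

*Proof.* Write $E=E_K$. Completing the square in (7) gives $M\succeq-E^\top\Theta_{UU}^{-1}E\succeq-\kappa_3E^\top E$ for every $\Delta$. Take $K'=K_F$ in (8). Since $(K_F,F)\in\mathcal C_v$, (11) yields
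$$V(K,F)\le\kappa\operatorname{tr}(E^\top E).$$
Next take the exact step $K'=K-\gamma E$. The choice of $\gamma$ gives $M\preceq-\gamma E^\top E$. By (7) and Lemma 1(a) with $Y=P_K$, the gain $K'$ is stabilizing. Then (8) gives, for a constant $a\in(0,1)$,
$$V(K',F)\le V(K,F)-\gamma\operatorname{tr}(E^\top E)\le(1-a)V(K,F).$$
Thus $(K',F)\in\mathcal C_v$.

Finally, $\|\hat K-K'\|\le\gamma(1+\|K\|)b\eta\le\kappa b\eta$. A closed neighborhood of $\mathcal C_v$ of some fixed radius lies in $\Omega$, and $\operatorname{tr}P_K$ has bounded gradient there. For a small enough constant $b$, the gain $\hat K$ is therefore stabilizing and $V(\hat K,F)\le V(K',F)+a\eta/2$. ∎

We can now prove the main theorem.

**Theorem 1.** *There are constants $\kappa_1,\kappa_2$ such that the following holds for every $\epsilon>0$. Let*
$$\epsilon_r=\kappa_3^{-1}\min\Big\{\frac{\epsilon^2}{2^{2r+4}\|B\|^2},\ \frac{\epsilon^2}2,\ \frac{(1-T_P)^2}{8\|B\|^2}\Big\},$$
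*and run Algorithm 1 with positive integers*
$$R\ge1+\frac{\log(2\|F^{(1)}-F^*\|/\epsilon)}{\log(1/T_P)},\qquad S_r\ge1+\kappa_2\log\frac{2V(K^{(1,r)},F^{(r)})}{\epsilon_r},$$
$$T_{s,r}\ge\kappa_1(1+\|X_0\|)^8\,S_r\,\epsilon_r^{-9/2},$$
*where $X_0$ is the initial state of trajectory $(s,r)$. Then, with probability at least $1-\epsilon^5$, every $F^{(r)}$ lies in $\mathbb F$, every $K^{(s,r)}$ is stabilizing, and*
$$\|F^{(R)}-F^*\|\le\epsilon,\qquad \|K^{(R)}-K^*\|\le(1+D_0)\epsilon,$$
$$J(K^{(R)},F^{(R)})-J(K^*,F^*)\le\|\Psi\|\epsilon_R\le D_1\epsilon,$$
*where $D_1=\|\Psi\|(1-T_P)/(4\kappa_3\|B\|)$.*

*Proof.* Call a critic step in round $r$ *accurate* if $\|\hat\Theta-\Theta\|\le b\epsilon_r$. Note that $\epsilon_r\le\bar\epsilon\le v$, and set $\kappa_2=1/a$. We show that the iterates stay in $\mathcal C_v$ as long as the critic steps are accurate. The first pair lies there by (10).

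Suppose round $r$ starts in $\mathcal C_v$. By Proposition 3, each accurate step keeps the pair in $\mathcal C_v$. After $S_r-1$ accurate steps,
$$V(K^{(r)},F^{(r)})\le e^{-a(S_r-1)}V(K^{(1,r)},F^{(r)})+\epsilon_r/2\le\epsilon_r. \tag{12}$$
Hence $K^{(r)}\in\mathcal K$. By Lemma 1(b) and the inequality $\|\Delta_1+\Delta_2\|\le\sqrt2\,\|[\Delta_1,\Delta_2]\|$,
$$\|F^{(r+1)}-\mathcal T(F^{(r)})\|\le\|B\|\sqrt{2\kappa_3\epsilon_r}\le\min\Big\{\frac{\epsilon}{2^{r+1}},\ \frac{1-T_P}2\Big\}. \tag{13}$$
Since $\|\mathcal T(F^{(r)})\|\le T_P$, we get $F^{(r+1)}\in\mathbb F$. By (10), round $r+1$ starts in $\mathcal C_v$.

Proposition 2 therefore applies, conditionally on the past, up to and including the first inaccurate step. Take $\kappa_1\ge2\bar\epsilon^{9/2}$, so that $T_{s,r}\ge2$. Each such step in round $r$ is inaccurate with conditional probability at most
$$\frac{\kappa(1+\|X_0\|)^8}{T_{s,r}b^2\epsilon_r^2}\le\frac{\kappa\,\epsilon_r^{5/2}}{\kappa_1b^2S_r}\le\frac{\epsilon^5}{2^rS_r}.$$
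The last inequality holds for a large constant $\kappa_1$, because $\epsilon_r\le\kappa\epsilon^24^{-r}$. Summing over $s$ and $r$ shows that all steps are accurate with probability at least $1-\epsilon^5$.

On this event, (13) and Proposition 1 give
$$\|F^{(R)}-F^*\|\le T_P^{R-1}\|F^{(1)}-F^*\|+\sum_{r\ge1}\frac\epsilon{2^{r+1}}\le\epsilon.$$
By (12), Lemma 1(b) and Proposition 1,
$$\|K^{(R)}-K^*\|\le\sqrt{\kappa_3\epsilon_R}+D_0\|F^{(R)}-F^*\|\le(1+D_0)\epsilon,$$
and the cost gap is at most $\|\Psi\|\epsilon_R$. Bounding the minimum in $\epsilon_R$ by the geometric mean of its last two entries gives $\|\Psi\|\epsilon_R\le D_1\epsilon$. ∎

The critic enters this proof only through the accuracy requirement. The conclusions hold for any critic that meets it with the same probabilities.

**Remark 1 (the three repairs).** Take $m=p=1$, $A=1/10$, $B=C_Z=1$ and $C_U=9$. Since $P\ge1$, we have $0<H_P\le0.09$ and $0<|G_P|\le0.1$, so $T_P<1/4$. As $\mathcal T(0)\ne0$, we have $F^*\ne0$, and hence $K_2^*=G_PF^*/(1-H_PF^*)\ne0$.

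1. *The critic.* Let $\nu_0=0$ and $K^{(1,1)}_2=0$. Every feature containing $\bar Z_t$ is then zero. The gradient temporal-difference critic of [4], started at zero and projected onto centered balls, leaves the coefficients of these features at zero. By (5), $K_2$ stays zero, and the gain bound fails for small $\epsilon$. The analysis in [4] assumes a positive definite noise covariance, which the augmented system never has.

2. *The inner count.* In [3], the logarithm in $S_r$ contains the initial gap in $J$. By (9), $J$ depends only on $K_1$. For $K^{(1,1)}=[K_1^*,0]$ that gap is zero, so $S_r=1$ is allowed in every round and the gain never changes.

3. *The outer count.* The condition on $R$ in [3] lacks the leading $1$, although $F^{(R)}$ results from $R-1$ updates. With $F^{(1)}=1/2$ and $\epsilon=|F^{(1)}-F^*|/2$, it allows $R=1$. The output error is then $2\epsilon$.

**Remark 2 (sample budget).** Since $V\le v$ along an accurate run, $S_r=1+\lceil\kappa_2\log(2v/\epsilon_r)\rceil$ suffices. The union bound in [4], on which [3] relies, also takes $S_r$ of this order. For this choice, and more generally for $S_r=O(\epsilon_r^{-1/2})$, our condition on $T_{s,r}$ follows from $T_{s,r}\ge\kappa(1+\|X_0\|)^8\epsilon_r^{-5}$. This is the form of the budget in [3, Proposition 3].

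### B. Approximate Nash equilibrium

Let $(K,F)$ be the output of Algorithm 1, and let $\tilde\mu^n$ be the control law $U^n_t=-K_1Z^n_t-K_2F^t\nu_0$. The next result recovers [3, Theorem 2].

**Theorem 2.** *On the event constructed in Theorem 1, for every $N\ge2$ and every agent $n$,*
$$J_n^N(\tilde\mu^n,\tilde\mu^{-n})-\inf_{\pi^n}J_n^N(\pi^n,\tilde\mu^{-n})\le\kappa\big(2^{-R}\epsilon+N^{-1/2}\big),$$
*where $\pi^n$ may use the past and present states of all agents. In particular, the gap is at most $\epsilon$ once $R$ and $N\epsilon^2$ exceed suitable constants.*

*Proof.* Put $j^*=\operatorname{tr}(P\Sigma_w)$ and $j=\operatorname{tr}(P_K^{11}\Sigma_w)$. By (12) and Lemma 1(b), $j\le j^*+\|\Sigma_w\|\epsilon_R$.

Under $\tilde\mu$ the agents' states are independent. Their means tend to zero, and their covariances tend to a matrix $\Sigma$ with $\operatorname{tr}((C_Z+K_1^\top C_UK_1)\Sigma)=j$. The average $\bar Z_t$ of the other agents therefore satisfies
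$$\mathbb E\,C_Z[\bar Z_t]\to\beta^2:=\frac{\operatorname{tr}(C_Z\Sigma)}{N-1}\le\frac j{N-1},$$
and $J_n^N(\tilde\mu^n,\tilde\mu^{-n})=j+\beta^2$.

We use one classical LQR fact [15, Section 4.1]. With $\bar Z$ replaced by zero, every nonanticipative control has $T$-stage cost at least $\sum_{k<T}\operatorname{tr}(P_k\Sigma_w)$, where the Riccati iterates $P_k$ start from zero and converge to $P$. Its average cost is thus at least $j^*$.

A deviation by agent $n$ does not affect $\bar Z$. Minkowski's inequality then gives $J_n^N(\pi^n,\tilde\mu^{-n})^{1/2}+\beta\ge\sqrt{j^*}$, so $J_n^N(\pi^n,\tilde\mu^{-n})\ge j^*-2\beta\sqrt{j^*}$. The gap is at most
$$\|\Sigma_w\|\epsilon_R+\beta^2+2\beta\sqrt{j^*}.$$
Finally, $\beta\le\kappa N^{-1/2}$ and $\epsilon_R\le\sqrt{\bar\epsilon\,\epsilon_R}\le\kappa2^{-R}\epsilon$. ∎

## V. Concluding Remarks

The average cost of this game is blind to the gain on the mean-field state, whereas the value matrix determines the error in both gains. Working with the trace of the value matrix reduces the convergence theorem of [3], with the repairs in Remark 1, to one matrix identity, a compactness argument and a variance bound. The constants $\kappa_3$, $D_0$ and $D_1$ are explicit. The constants $\kappa_1$ and $\kappa_2$ and the admissible step size come from compactness, and we have not estimated their size.

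## References

[1] M. Huang, R. P. Malhamé and P. E. Caines, "Large population stochastic dynamic games: Closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Communications in Information and Systems*, 2006.

[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japanese Journal of Mathematics*, 2007.

[3] M. A. uz Zaman, K. Zhang, E. Miehling and T. Başar, "Reinforcement learning in non-stationary discrete-time linear-quadratic mean-field games," *IEEE Conference on Decision and Control*, 2020. arXiv:2009.04350.

[4] Z. Yang, Y. Chen, M. Hong and Z. Wang, "On the global convergence of actor-critic: A case for linear quadratic regulator with ergodic cost," arXiv:1907.06246.

[5] Z. Fu, Z. Yang, Y. Chen and Z. Wang, "Actor-critic provably finds Nash equilibria of linear-quadratic mean-field games," arXiv:1910.07498.

[6] M. A. uz Zaman, E. Miehling and T. Başar, "Reinforcement learning for non-stationary discrete-time linear–quadratic mean-field games in multiple populations," *Dynamic Games and Applications*, 2023.

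[7] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *International Conference on Machine Learning*, 2018.

[8] J. Bu, A. Mesbahi, M. Fazel and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921.

[9] C. Ju, G. Kotsalis and G. Lan, "A model-free first-order method for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity," arXiv:2212.00084.

[10] L. Cui, Z.-P. Jiang, E. D. Sontag and R. D. Braatz, "Perturbed gradient descent algorithms are small-disturbance input-to-state stable," arXiv:2507.02131.

[11] M. G. Lagoudakis and R. Parr, "Least-squares policy iteration," *Journal of Machine Learning Research*, 2003.

[12] K. Krauth, S. Tu and B. Recht, "Finite-time analysis of approximate policy iteration for the linear quadratic regulator," arXiv:1905.12842.

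[13] M. Andrychowicz et al., "Hindsight experience replay," *Advances in Neural Information Processing Systems*, 2017.

[14] J. Moon and T. Başar, "Discrete-time LQG mean field games with unreliable communication," *IEEE Conference on Decision and Control*, 2014.

[15] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, Vol. I, Athena Scientific, 1995.
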